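\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\erisk}{\hat{\mathcal{R}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Smax}{S_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{The Implicit Dissipation of Stochastic Gradient Descent:\\ Flatness and Generalization from Every Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

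\begin{document}
\maketitle

\begin{abstract}
A global minimum that is linearly stable for stochastic gradient descent (SGD) with learning rate $\eta$ has Hessian trace at most $2/\eta$, and for two-layer ReLU networks this implies generalization \citep{wusu}. This argument applies only if SGD converges to such a minimum, and with noisy labels there may be none. We prove that SGD enforces a bound of the same order on its own iterates. Consider a bias-free two-layer ReLU network with inputs on the sphere in $\RR^d$, trained on the absolute loss with batch size one and a constant learning rate $\eta\le d^{-C}$. Given $n\gtrsim\eta^{-2}$ samples, the trace of the Fisher matrix falls to $O(1/\eta)$ exponentially fast, and its expectation stays there forever. This holds for \emph{every width, every initialization and every distribution of bounded labels}. The generalization gap of each late iterate is therefore $\tilde O(1/(\eta\sqrt n))$, with no weight decay, injected noise or early stopping, even if training starts from a network that has memorized the data. For the square loss with clipped residuals and noisy labels, the same bounds hold for exponentially many steps, from initializations below the memorization scale. The proof rests on a lower bound for the output fluctuations of SGD that requires neither stationarity nor a nearby minimum.
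\end{abstract}

\section{Introduction}
Wide neural networks can fit random labels \citep{zhang}. When SGD avoids overfitting them, the reason must therefore lie in the algorithm. Dynamical stability \citep{wumae,maying,wuwangsu} offers one such reason: SGD with a large learning rate (LR) cannot remain at a sharp minimum.

\citet{wusu} made this explanation effective in high dimensions. They showed that a global minimum that is linearly stable for SGD with batch size one satisfies $\tr(G(\theta))\le2/\eta$, where $G$ is the empirical Fisher matrix. They also showed that for two-layer ReLU networks this trace is equivalent to a weighted norm of the parameters, whatever the width. Stable minima thus generalize once $n\gg\eta^{-2}$.

These are statements about a set of minima, and they leave open whether SGD goes there. Their notion of stability is not necessary for convergence \citep{chemnitz}. If the labels are noisy and $n\gg\eta^{-2}$, uniform convergence shows that the set is empty. \citet{wusu} also report that, from a large initialization, the trace and the path norm decrease throughout training, and they point out that stability does not account for this. Two questions arise:
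\begin{itemize}
\item Does SGD actually drive the trace down to $O(1/\eta)$, wherever it starts?
\item Does a constant LR alone prevent overfitting, however long training lasts?
\end{itemize}

\paragraph*{Our contributions.}
We answer both questions affirmatively for the network, input distribution and batch size of \citet{wusu}, when the loss is Lipschitz and the LR is polynomially small in $d$.
\begin{itemize}
\item For the absolute loss, we prove that for all widths, all initializations and all $t\ge0$,
\[
\EE\tr(G(\theta_t))\le \frac C\eta+d^Ce^{-c\eta^2t}\,\tr(G(\theta_0))
\]
(Theorem \ref{thm:main}). The time scale $\eta^{-2}$ is optimal. Every late iterate consequently has generalization gap $\tilde O(1/(\eta\sqrt n))$ with overwhelming probability (Theorem \ref{thm:gen}). We do not assume that the iterates converge, interpolate, stay stable or stay bounded.
\item For the square loss with clipped residuals and noisy labels, we obtain the same bounds for $e^{1/\eta}$ steps, provided the initial trace is somewhat below $\sqrt n$ (Theorem \ref{thm:huber}).
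\item We identify the mechanism. Each step adds its squared length to $\|\theta\|^2$, while the output fluctuations it causes remove norm at later steps. The second effect wins when the mean size of the output exceeds $\frac14\eta\tr(G)$. We show that no rule for choosing the signs of the steps can push the outputs appreciably below this level (Proposition \ref{pro:fluct}), and that ReLU networks have a strict margin where it is needed (Proposition \ref{pro:gain}).
\end{itemize}

Our theorems bound the generalization gap. They do not assert that the training loss becomes small. The exponent in $\eta\le d^{-C}$ is large, and we have not optimized it.

\subsection{Related works}
\paragraph*{Stability along the trajectory.}
Sharpness is observed to settle near the stability threshold for gradient descent \citep{cohen}, and a batch version of it does so for SGD \citep{andreyev}. \citet{qiao} and \citet{liang} derive generalization bounds for iterates that are \emph{assumed} to lie below this threshold. Analyses of self-stabilization \citep{damian23,liao} are local and need a smooth loss. \citet{litman} gives a global identity for the curvature of a smooth loss along the steps, which does not bound the trace from above. Closest in method are works on the catapult phase \citep{lewkowycz}. In particular, \citet{meltzer} use the norm identity of Lemma \ref{lem:step} to show that full-batch gradient descent shrinks the weights when the loss is large, for LRs within a constant factor of the initial threshold. Here the initial trace may exceed $1/\eta$ by any factor.

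\paragraph*{Noise-driven regularization.}
With freshly injected label noise, SGD decreases the Hessian trace near a manifold of minima \citep{blanc,damian21,li}. These results concern smooth models near interpolation, over a finite horizon. Our effect has the same origin and time scale. The difficulty is to establish it at all points of parameter space, uniformly in the width, and with an LR that does not shrink with $n$.

\paragraph*{Time-uniform generalization bounds.}
For constant LRs, bounds from algorithmic stability grow with the number of steps unless the objective is strongly convex \citep{hardt}. Time-independent bounds for non-convex objectives use injected Gaussian noise and assume dissipativity \citep{farghly}, which usually comes from weight decay. We show that SGD supplies the dissipation itself.

\paragraph*{Notation.}
Let $[n]=\{1,\dots,n\}$ and $u_\pm=\max(\pm u,0)$. We write $\hE$ for the average over the training set, $\EE_\rho$ for the population average, and $\EE$ for the expectation over the indices drawn by SGD. The norm $\|\cdot\|$ is Euclidean, or Frobenius for weight matrices. Positive constants $c,C$, and those hidden in $\lesssim$, may vary between lines. They are absolute for the absolute loss and depend only on the noise level $\nu$ for the clipped square loss.

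\section{Preliminaries}
Let $(x_i,y_i)_{i\in[n]}$ be i.i.d., with $x_i\sim\rho=\mathrm{Unif}(\sqrt d\,\mathbb S^{d-1})$, $d\ge6$, and $|y_i|\le1$. The model is
\[
f(x;\theta)=\sum_{j=1}^ma_j\sigma(w_j^Tx),\qquad \sigma(t)=t_+,\qquad \theta=(a,W),
\]
where $W$ has rows $w_j$. We set $\sigma'(0)=1/2$, $g(x;\theta)=\nabla_\theta f(x;\theta)$ and $G(\theta)=\hE[gg^T]$. For a loss $\ell$ with derivative $\psi$, let $\erisk(\theta)=\hE\,\ell(f-y)$ and $\risk(\theta)=\EE_\rho\,\ell(f-y)$. SGD is the iteration
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta\,s_t(i_t)\,g(x_{i_t};\theta_t),\qquad s_t(i)=\psi(f(x_i;\theta_t)-y_i),
\end{equation}
with $i_t$ independent and uniform on $[n]$. We track the weighted norm of \citet{wusu},
\[
S(\theta)=\|W\|^2+d\|a\|^2\ \ge\ 2\sqrt d\,\|\theta\|_{\mathcal P},\qquad \|\theta\|_{\mathcal P}=\sum_j|a_j|\|w_j\|.
\]
On the event of Lemma \ref{lem:sample}, their equivalence takes the form $S(\theta)/5\le\tr(G(\theta))\le S(\theta)$.

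\paragraph*{The absolute loss.}
Here $\ell(r)=|r|$ and $\psi(r)=\mathrm{sign}(r)$. We use the subgradient $\psi(0)=1$, since $\psi(0)=0$ would freeze every exact interpolator. No assumption is made on the labels beyond boundedness, and we set $\nu=1$.

\paragraph*{Residual clipping.}
Here $\psi(r)=\max(-1,\min(r,1))$, so $\ell$ is the Huber loss. The update is that of the square loss when the residual is at most $1$ in size, and that of the absolute loss otherwise. The experiments of \citet{wusu} clip the gradient norm instead. For this loss only, we need the following.
\begin{assumption}[Label noise]\label{ass:noise}
$\Var(y\mid x)\ge4\nu$ almost surely, for some $\nu>0$.
\end{assumption}
Both losses satisfy $|\psi|\le1$, and $\psi(u-y)=\mathrm{sign}(u)$ whenever $|u|\ge2$. Hence
\begin{equation}\label{eq:sign}
\psi(u-y)\,u\ge|u|-4\qquad\text{for all }u\in\RR,\ |y|\le1.
\end{equation}

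\section{The dissipation of SGD}\label{sec:diss}
\subsection{Heating and cooling}
\begin{lemma}[One step]\label{lem:step}
Let $\theta'=\theta-\eta s\,g(x;\theta)$ with $\|x\|^2=d$, and write $f=f(x;\theta)$. Then
\begin{align}
\|a'\|^2-\|a\|^2&=-2\eta sf+\eta^2s^2\|\nabla_af\|^2,\qquad
\|W'\|^2-\|W\|^2=-2\eta sf+\eta^2s^2\|\nabla_Wf\|^2,\label{eq:norm}\\
a_j'^2-\|w_j'\|^2&\le\big(1-\eta^2ds^2\sigma'(w_j^Tx)^2\big)\big(a_j^2-\|w_j\|^2\big).\label{eq:balance}
\end{align}
\end{lemma}
\begin{proof}
We have $a_j\partial_{a_j}f=w_j^T\nabla_{w_j}f=a_j\sigma(w_j^Tx)$. Expanding the squares gives \eqref{eq:norm}. It also shows that $a_j^2-\|w_j\|^2$ changes by $\eta^2s^2\sigma'(w_j^Tx)^2((w_j^Tx)^2-da_j^2)$. Now use $(w_j^Tx)^2\le d\|w_j\|^2$.
\end{proof}
The quantity in \eqref{eq:balance} is conserved by gradient flow \citep{duhulee}, and its decay under SGD noise was studied by \citet{ziyin}. We will use its positive part,
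\[
Q(\theta)=\sum_j(a_j^2-\|w_j\|^2)_+.
\]

For the absolute loss, \eqref{eq:sign} and \eqref{eq:norm} show that the expected change of $\|\theta\|^2$ in one step is
\[
\underbrace{\eta^2\tr(G(\theta))}_{\text{heating}}-\underbrace{4\eta\,\hE|f|}_{\text{cooling}}+O(\eta).
\]
We therefore need $\hE|f|>\frac14\eta\tr(G)$ on average, and a lower bound with an unspecified constant is of no use. Such a bound also fails at individual steps, since a network of huge norm can have $f=0$. It must come from the fluctuations that SGD creates over a block of steps.

\subsection{Fluctuations cannot be suppressed}
We first freeze the gradients and let the signs be arbitrary. Given $\eps\in(0,1)$ and an integer $D\ge1$, set
\begin{equation}\label{eq:HT}
H=\lceil(100dD^2/\eps)^4\rceil,\qquad T=\lceil dH^2/\eps\rceil,\qquad I_t=\{t,\dots,t+H-1\}.
\end{equation}

\begin{proposition}\label{pro:fluct}
Let $g_1,\dots,g_n$ be vectors with $\|g_i\|^2\le d$ and $\hE\|g\|^2\le1$. Suppose that some functions $\phi_1,\dots,\phi_D$ on $[n]$, bounded by $\sqrt D$, satisfy
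\begin{equation}\label{eq:head}
\hE\Big\|g-\sum_\alpha\phi_\alpha\,\hE[\phi_\alpha g]\Big\|^2\le2\eps^2.
\end{equation}
Let $s_t:[n]\to[-1,1]$ depend arbitrarily on $i_0,\dots,i_{t-1}$, and let $z_0=0$, $z_{t+1}=z_t-s_t(i_t)g_{i_t}$. Suppose that numbers $L_k,\chi_{kl}\ge0$ satisfy
\begin{equation}\label{eq:tri}
\EE\hE|g^T(z_k-z_l)|\le L_k+L_l-2\chi_{kl}\qquad(0\le k,l<T).
\end{equation}
Define
\[
\bar L=\frac1T\sum_{t<T}L_t,\qquad \tau=\frac1T\sum_{t<T}\EE\hE[s_t^2\|g\|^2],\qquad \bar\chi=\frac1{TH^2}\sum_{t=0}^{T-H}\sum_{k,l\in I_t}\chi_{kl}.
\]
If $\bar L\le1$, then $\bar L\ge\tau/4+\bar\chi-3\eps$.
\end{proposition}

The proof is in Appendix \ref{app:fluct}. In our application, $L_k$ is the mean size of the output at time $k$, and \eqref{eq:tri} is the triangle inequality with slack $2\chi_{kl}$. Condition \eqref{eq:head} says that few directions carry most of the trace. In the remaining directions SGD may diffuse freely, which heats without cooling.

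\paragraph*{Comparison with existing works.}
The proof can be viewed as a fluctuation--dissipation relation \citep{yaida} for a sliding window, in place of a stationary distribution. Like the stability condition of \citet{wusu}, it produces the trace of the Fisher matrix. It does not expand around a minimum.

\subsection{The strict margin}
Without the term $\bar\chi$, Proposition \ref{pro:fluct} only shows that heating and cooling nearly tie. The triangle inequality has slack whenever two outputs have the same sign and neither is small. For a ReLU network, $f(x)-f(-x)=a^TWx$, and the noise keeps $W^Ta$ away from zero for a constant fraction of the time. At such times one of the four numbers $\pm f(\pm x)$ is typically large, and the pigeonhole principle supplies many pairs with slack.

\begin{proposition}\label{pro:gain}
There is $c_*\in(0,1/2)$, depending only on $\nu$, with the following property. Choose $\eps,D,\delta,\Smax$ as in Appendix \ref{app:constants}, and work under the conditions and on the event of Lemma \ref{lem:sample}. Suppose that $0<S:=S(\theta_0)\le\Smax$ and $Q(\theta_0)\le\delta S$. Let
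\[
F_t=\frac{f(\cdot;\theta_t)}{\eta S},\qquad R=4dT+2,\qquad \tau=\frac1{TS}\sum_{t<T}\EE\hE\big[s_t^2\|g(\cdot;\theta_0)\|^2\big].
\]
Then
\[
\frac1T\sum_{t<T}\EE\hE\min(|F_t|,R)\ \ge\ \frac\tau4-5\eps+c_*\mathbf 1\{d\|a_0\|^2\ge\nu S/8\}.
\]
\end{proposition}
The proof is in Appendix \ref{app:gain}. Since $c_*$ does not depend on $\eps$, we can take $\eps\ll c_*$. For the absolute loss, $\Smax=\infty$.

\section{Two-layer ReLU networks}\label{sec:relu}
\subsection{The absolute loss}
\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for the absolute loss. Let $\eta\le d^{-C}$ and $n\ge C\eta^{-2}$. With probability at least $1-1/n$ over the training set, for every width $m$, every $\theta_0$, every $t\ge0$ and every $1\le p\le1/\eta$,
\[
\big(\EE\,[\tr(G(\theta_t))^p]\big)^{1/p}\le\big(\EE\,[S(\theta_t)^p]\big)^{1/p}\le\frac C\eta+d^Ce^{-c\eta^2t}S(\theta_0).
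\]
\end{theorem}

\paragraph*{Proof idea.}
We study $\|W\|^2+(1-c_*)\|a\|^2$ over blocks of $T$ steps. If $d\|a\|^2$ is a fair share of $S$, the margin in Proposition \ref{pro:gain} makes it decrease. Otherwise most of the heating goes into the outer layer, which has the smaller weight, while the cooling is shared equally between the layers. So it decreases again. Adding a large multiple of $Q$, which always decays, handles arbitrary initializations. A second drift inequality controls $d\|a\|^2$. The details are in Appendix \ref{app:relu}.

\begin{theorem}\label{thm:gen}
Under the conditions of Theorem \ref{thm:main}, the following holds with probability at least $1-1/n$ over the training set. Take any $m$, any $\theta_0$ and any $t_0\ge C\eta^{-2}\log(d+S(\theta_0))$. With probability at least $1-e^{-1/\eta}$ over SGD, all $t\in[t_0,t_0+e^{1/\eta}]$ satisfy
\begin{equation}\label{eq:gen}
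\tr(G(\theta_t))\lesssim\frac1\eta,\qquad \|\theta_t\|_{\mathcal P}\lesssim\frac1{\eta\sqrt d},\qquad |\risk(\theta_t)-\erisk(\theta_t)|\lesssim\frac1\eta\sqrt{\frac{\log n}n}.
\end{equation}
\end{theorem}

The initialization may depend on the data. Suppose, for example, that the labels are random signs and $\theta_0$ fits them exactly. Since $\risk\ge1$, the training loss must return to at least $1-\tilde O(1/(\eta\sqrt n))$. SGD thus erases what the network had memorized. By contrast, gradient descent on the square loss with a small step and a large random initialization converges to an interpolator \citep{duzhai}.

\paragraph*{Comparison with existing works.}
The first two bounds in \eqref{eq:gen} are, up to constants, those that \citet{wusu} obtain for linearly stable minima of SGD. They include the factor $\sqrt d$ by which that path-norm bound improves on the one for gradient descent. The risk bound $\tilde O(1/(\eta^2n))$ of that paper relies on noiseless interpolation. Ours is the corresponding rate for arbitrary labels, and it becomes informative at the same sample size.

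\paragraph*{The time scale.}
Let $J=\|W\|^2-\|a\|^2$. By \eqref{eq:norm} and \eqref{eq:moments} below, its expected change in one step is at least $\eta^2(d\|a\|^2/5-\|W\|^2)\ge-\eta^2J$. Hence $\EE S(\theta_t)\ge(1-\eta^2)^tS(\theta_0)$ when $a_0=0$. The decay rate in Theorem \ref{thm:main} is therefore optimal up to the constant $c$.

\subsection{The clipped square loss}
For this loss every interpolator is a fixed point of SGD, so some restriction on the initialization is necessary.

\begin{theorem}\label{thm:huber}
Under Assumption \ref{ass:noise}, there are $c,C>0$, depending only on $\nu$, such that the following holds for residual clipping. Let $\eta\le d^{-C}$. With probability at least $1-1/n$ over the training set, for every $m$ and every $\theta_0$ with
\[
d^C\big(\eta^{-1}+S(\theta_0)\big)\le\sqrt{n/\log n},
\]
SGD satisfies, with probability at least $1-e^{-1/\eta}$,
\[
S(\theta_t)\le\frac C\eta+d^Ce^{-c\eta^2t}S(\theta_0)\qquad\text{for all }t\le e^{1/\eta}.
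\]
On this event, \eqref{eq:gen} holds for $C\eta^{-2}\log(d+S(\theta_0))\le t\le e^{1/\eta}$.
\end{theorem}

\section{Conclusion}
We have shown that the trace bound suggested by dynamical stability holds for the iterates of SGD on two-layer ReLU networks. For the absolute loss, a constant LR controls the capacity of the network independently of its width, its initialization and the training time.

Several questions remain. Our margin $c_*$ is small, so \eqref{eq:head} must hold with high accuracy, and this causes the large exponent in $\eta\le d^{-C}$. A sharper analysis might reach practical LRs and identify the constant in front of $1/\eta$. We also do not treat biases, deeper networks, gradient-norm clipping, or the optimization error.

\begin{thebibliography}{99}\small
\bibitem[Andreyev and Beneventano(2025)]{andreyev} A. Andreyev and P. Beneventano. Edge of stochastic stability: Revisiting the edge of stability for SGD. arXiv:2412.20553, 2025.
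\bibitem[Bartlett and Mendelson(2002)]{bm} P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 2002.
\bibitem[Blanc et al.(2020)]{blanc} G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. \emph{COLT}, 2020.
\bibitem[Chemnitz and Engel(2024)]{chemnitz} D. Chemnitz and M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.
\bibitem[Cohen et al.(2021)]{cohen} J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021.
\bibitem[Damian et al.(2021)]{damian21} A. Damian, T. Ma, and J. D. Lee. Label noise SGD provably prefers flat global minimizers. \emph{NeurIPS}, 2021.
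\bibitem[Damian et al.(2023)]{damian23} A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. \emph{ICLR}, 2023.
\bibitem[Du et al.(2018)]{duhulee} S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Du et al.(2019)]{duzhai} S. Du, X. Zhai, B. P\'oczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem[Farghly and Rebeschini(2021)]{farghly} T. Farghly and P. Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. \emph{NeurIPS}, 2021.
\bibitem[Hajek(1982)]{hajek} B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 1982.
\bibitem[Hardt et al.(2016)]{hardt} M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
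\bibitem[Lewkowycz et al.(2020)]{lewkowycz} A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, and G. Gur-Ari. The large learning rate phase of deep learning: The catapult mechanism. arXiv:2003.02218, 2020.
\bibitem[Li et al.(2022)]{li} Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem[Liang et al.(2026)]{liang} T. Liang, A. Cloninger, R. Parhi, and Y.-X. Wang. Generalization below the edge of stability: The role of data geometry. \emph{ICLR}, 2026.
\bibitem[Liao et al.(2026)]{liao} F. Liao, A. Kolomvaki, and A. Kyrillidis. SGD at the edge of stability: The stochastic sharpness gap. arXiv:2604.21016, 2026.
\bibitem[Litman(2026)]{litman} E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.
\bibitem[Ma and Ying(2021)]{maying} C. Ma and L. Ying. On linear stability of SGD and input-smoothness of neural networks. \emph{NeurIPS}, 2021.
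\bibitem[Meltzer et al.(2023)]{meltzer} D. Meltzer, M. Chen, and J. Liu. Catapult dynamics and phase transitions in quadratic nets. arXiv:2301.07737, 2023.
\bibitem[Neyshabur et al.(2015)]{neyshabur} B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem[Qiao et al.(2024)]{qiao} D. Qiao, K. Zhang, E. Singh, D. Soudry, and Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes. \emph{NeurIPS}, 2024.
\bibitem[Wu and Su(2023)]{wusu} L. Wu and W. J. Su. The implicit regularization of dynamical stability in stochastic gradient descent. \emph{ICML}, 2023.
\bibitem[Wu et al.(2018)]{wumae} L. Wu, C. Ma, and W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. \emph{NeurIPS}, 2018.
\bibitem[Wu et al.(2022)]{wuwangsu} L. Wu, M. Wang, and W. J. Su. The alignment property of SGD noise and how it helps select flat minima: A stability analysis. \emph{NeurIPS}, 2022.
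\bibitem[Yaida(2019)]{yaida} S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. \emph{ICLR}, 2019.
\bibitem[Zhang et al.(2017)]{zhang} C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning requires rethinking generalization. \emph{ICLR}, 2017.
\bibitem[Ziyin et al.(2023)]{ziyin} L. Ziyin, H. Li, and M. Ueda. Law of balance and stationary distribution of stochastic gradient descent. arXiv:2308.06671, 2023.
\end{thebibliography}

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Technical background}
\subsection{Rademacher complexity}
Let $\Rad(\cF)$ be the largest value, over all choices of $n$ points, of the expectation of $\sup_{f\in\cF}|\frac1n\sum_i\pm f(x_i,y_i)|$ under independent uniform signs. It is subadditive under sums and unions of classes. We use the following standard facts \citep{bm,neyshabur,wusu}.
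\begin{itemize}
\item If $\varphi$ is $1$-Lipschitz, then $\Rad(\varphi\circ\cF)\le2\Rad(\cF)+|\varphi(0)|/\sqrt n$.
\item If $\cF,\cF'$ are bounded by $B$, their pointwise products have complexity $\lesssim B(\Rad(\cF)+\Rad(\cF'))$.
\item If $\cF$ is bounded by $B$, then $\sup_{\cF}|\hE f-\EE_\rho f|\lesssim\Rad(\cF)+B\sqrt{\log n/n}$ with probability at least $1-1/(4n)$.
\item The class $\cF_P$ of networks of any width with $\|\theta\|_{\mathcal P}\le P$ is bounded by $P\sqrt d$, and $\Rad(\cF_P)\lesssim P\sqrt{d/n}$.
\end{itemize}
Define the symmetric class
\[
\cH=\{h_{w,v}(x)=\sigma'(w^Tx)\,v^Tx:\ w\in\RR^d,\ \|v\|\le1\}.
\]
Its members satisfy $|h|\le\sqrt d$ and $\EE_\rho h^4\le3$. Each coordinate of $g(\cdot;\theta)$ is a multiple of a member of $\cH$, and the squared multipliers sum to $S(\theta)$.

We also have $\Rad(\cH)\lesssim d\sqrt{\log n/n}$. Indeed, $\sigma'(w^Tx)$ is the average of two halfspace indicators, each of which cuts out at most $(n+1)^d$ subsets of the sample. For a fixed subset $A$, the variable $\|\sum_{i\in A}\pm x_i\|$ has mean at most $\sqrt{dn}$ and, by bounded differences, sub-Gaussian variance proxy $dn$. A maximal inequality gives the claim.

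\subsection{Polynomial approximation}
\begin{lemma}\label{lem:poly}
For every $\eps>0$ there is $k(\eps)$, independent of $d\ge6$, such that each $h\in\cH$ is within $\eps$ in $L^2(\rho)$ of a polynomial of degree at most $k(\eps)$.
\end{lemma}
\begin{proof}
If $w=0$, then $h$ is linear. Otherwise take $\|w\|=1$ and let $t=w^Tx$. The density of $t$ is at most $(1-t^2/d)_+^{(d-3)/2}\le e^{-t^2/4}$, and $\EE_\rho[(v^Tx)^2\mid t]\le t^2+2$. For any univariate polynomial $q$,
\[
\EE_\rho\big(h-q(t)v^Tx\big)^2\le\int(\sigma'(t)-q(t))^2(t^2+2)e^{-t^2/4}\,dt.
\]
The weight has exponential moments, so polynomials are dense in its $L^2$ space.
\end{proof}
Let $\phi_1,\dots,\phi_D$ be an orthonormal basis in $L^2(\rho)$ of the polynomials of degree at most $k(\eps)$. Then $D\le(d+1)^{k(\eps)}$. Rotation invariance gives $\sum_\alpha\phi_\alpha^2\equiv D$, so $|\phi_\alpha|\le\sqrt D$.

\subsection{The constants and the training set}\label{app:constants}
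The constants are chosen in the following order.
\begin{enumerate}
\item The constants $c_1,c_2,c_3,\lambda,c_*$ of Appendix \ref{app:gain} depend only on $\nu$.
\item We take $\eps$ sufficiently small in terms of these, and in particular $\eps\le\nu c_*/1000$. This fixes $D$, and then $H$ and $T$ by \eqref{eq:HT}.
\item We write $O^*(u)$ for a quantity bounded by $d^Cu$, where $C$ depends only on $\nu$ and $\eps$. Thus $D,H,T,R=O^*(1)$. A quantity is \emph{negligible} if it is $O^*(\delta^{1/4})$. We take $\delta=d^{-C_0}$ with $C_0$ so large that each of the finitely many negligible bounds below is at most $\eps/d^3$.
\item We set $\Smax=\infty$ for the absolute loss and $\Smax=\sqrt{\delta n/\log n}$ for residual clipping.
\end{enumerate}
Finally, define $\chi(u,v)=\min(u_+,v_+,1)+\min(u_-,v_-,1)$.

\begin{lemma}\label{lem:sample}
Let $\eta\le\delta$ and $n\ge C\eta^{-2}$ with $C$ large enough. With probability at least $1-3/(4n)$:
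\begin{enumerate}
\item[(i)] $|\hE u-\EE_\rho u|=O^*(\delta^{1/2})$ for all products $u$ of at most four functions from $\cH\cup\{\phi_\alpha\}$.
\item[(ii)] $\hE[\psi(f(\cdot;\theta)-y)^2u^2]\ge\nu\,\EE_\rho u^2-O^*(\delta^{1/2})$ whenever $S(\theta)\le2\Smax$ and $u\in\mathrm{conv}(\cH)$.
\item[(iii)] $|\hE\chi(F,F')-\EE_\rho\chi(F,F')|\le\eps$ for all $F,F'\in\cF_{1/(\eta\sqrt d)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\sqrt{\log n/n}\lesssim n^{-1/4}\le\delta^{1/2}$, so (i) follows from the product rule.

For the absolute loss, $\psi^2=1$ and (ii) follows from (i) by bilinearity. For residual clipping, the functions $\psi(f-y)^2$ in question have complexity $\lesssim(1+\Smax)/\sqrt n\lesssim\delta^{1/2}$. The product rule and bilinearity let us replace $\hE$ by $\EE_\rho$ at cost $O^*(\delta^{1/2})$. Let $\tilde f$ be the projection of $f$ onto $[-1,1]$. Then $|\psi(f-y)|\ge|\tilde f-y|/2$, so $\EE_\rho[\psi(f-y)^2\mid x]\ge\nu$.

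Since $\min(u,v)=(u+v-|u-v|)/2$, the class in (iii) is built from sums and Lipschitz maps of networks. Its complexity is $\lesssim1/(\eta\sqrt n)$, which gives (iii).
\end{proof}

From now on we work on this event. With $e_l$ the standard basis, $\sigma'(w^Tx)^2=\frac1d\sum_lh_{w,e_l}(x)^2$. So for all $w$, and for $s=\psi(f-y)$ as in (ii) or $s\equiv1$,
\begin{equation}\label{eq:moments}
\frac\nu5\le\hE[s^2\sigma'(w^Tx)^2]\le1,\qquad \frac\nu3\|w\|^2\le\hE[s^2\sigma(w^Tx)^2]\le\|w\|^2.
\end{equation}
For $s\equiv1$ we may take $\nu=1$, which gives $S/5\le\tr(G)\le S$.

\section{Missing Proofs of Section \ref{sec:diss}}
\subsection{Proof of Proposition \ref{pro:fluct}}\label{app:fluct}
Let $u_k=s_k(i_k)g_{i_k}$, let $\mu_k=\hE[s_kg]$ be its conditional mean, and let $\xi_k=u_k-\mu_k$. Write $\Lambda_{kl}$ for the left side of \eqref{eq:tri}. For a window $I_t$, a bar over $u$, $z$ or $\xi$ denotes the average over $I_t$, and
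\[
\Cov_t(u,z)=\frac1H\sum_{k\in I_t}u_k^Tz_k-\bar u^T\bar z=\frac1{2H^2}\sum_{k,l\in I_t}(u_k-u_l)^T(z_k-z_l).
\]
Set $V_t=\Cov_t(z,z)$ and $Z_t=\bar z-z_t$. For a quantity $X_t$ attached to the window $I_t$, let $\langle X_t\rangle=\frac1T\sum_{t=0}^{T-H}\EE X_t$.

\textbf{Step 1: the variance of a sliding window.}
Moving the window by one step replaces each $z_k$ by $z_k-u_k$. Therefore
\[
V_{t+1}-V_t=-2\Cov_t(u,z)+\frac1H\sum_{k\in I_t}\|u_k\|^2-\|\bar u\|^2.
\]
Since $\EE[\xi_k^T(z_k-z_t)]=0$ for $k\ge t$, we have $\EE\Cov_t(\xi,z)=-\EE[\bar\xi^TZ_t]$. Also $0\le V_t\le dH^2$ and $\EE\|u_k\|^2\le1$, and all but $2H$ of the times $k<T$ lie in exactly $H$ windows. Summing over $t$ gives
\begin{equation}\label{eq:fd}
2\langle\Cov_t(\mu,z)\rangle\ge\tau-\frac{2H+dH^2}T-\langle\|\bar u\|^2\rangle+2\langle\bar\xi^TZ_t\rangle.
\end{equation}
On the other hand, $(\mu_k-\mu_l)^T(z_k-z_l)=\hE[(s_k-s_l)g^T(z_k-z_l)]$ and $|s_k-s_l|\le2$. By \eqref{eq:tri},
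\begin{equation}\label{eq:cov}
\langle\Cov_t(\mu,z)\rangle\le\Big\langle H^{-2}\sum_{k,l\in I_t}\Lambda_{kl}\Big\rangle\le2\bar L-2\bar\chi.
\end{equation}

\textbf{Step 2: displacements are at most diffusive.}
For $t\le k\le t+H$,
\[
\EE\|z_k-z_t\|^2=\sum_{l=t}^{k-1}\EE\big[\|u_l\|^2-2\mu_l^T(z_l-z_t)\big]\le H+2\sum_{l\in I_t}\Lambda_{lt}.
\]
Since $\bar L\le1$, we have $\langle H^{-1}\sum_{l\in I_t}\Lambda_{lt}\rangle\le2$. By convexity and the identity $\bar u=(z_t-z_{t+H})/H$,
\begin{equation}\label{eq:disp}
\langle\|Z_t\|^2\rangle\le5H,\qquad\langle\|\bar u\|^2\rangle\le5/H,\qquad\langle\hE|g^TZ_t|\rangle\le2.
\end{equation}

\textbf{Step 3: the noise is nearly uncorrelated with the displacement.}
Write $g=g^\perp+\sum_\alpha\phi_\alpha\beta_\alpha$ with $\beta_\alpha=\hE[\phi_\alpha g]$. Accordingly, $\bar\xi=\bar\xi^\perp+\sum_\alpha M_\alpha\beta_\alpha$, where $\bar\xi^\perp$ and $M_\alpha$ are averages of $H$ martingale differences.

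By \eqref{eq:head}, $\EE\|\bar\xi^\perp\|^2\le2\eps^2/H$. Cauchy--Schwarz and \eqref{eq:disp} give $|\langle Z_t^T\bar\xi^\perp\rangle|\le\sqrt{10}\,\eps$.

The differences in $M_\alpha$ are bounded by $2\sqrt D$. By Azuma's inequality, $|M_\alpha|\le2\sqrt DH^{-1/4}$ except with probability $2e^{-\sqrt H/2}$. Moreover, $|\beta_\alpha^TZ_t|\le\sqrt D\,\hE|g^TZ_t|\le\sqrt{dD}\,H$. Hence
\[
\Big|\Big\langle\sum_\alpha M_\alpha\beta_\alpha^TZ_t\Big\rangle\Big|\le4D^2H^{-1/4}+4D^2\sqrt d\,He^{-\sqrt H/2}\le\eps.
\]
The right side of \eqref{eq:fd} is thus at least $\tau-12\eps$. Comparing with \eqref{eq:cov} completes the proof.\qed

\subsection{Proof of Proposition \ref{pro:gain}}\label{app:gain}
Divide all iterates by $\sqrt S$ and keep the functions $s_t$ unchanged. By homogeneity the recursion for $\theta_t$ is preserved, so we may assume $S=1$. Write $(a,W)=\theta_0$ and $g=g(\cdot;\theta_0)$, and define $z_t$ as in Proposition \ref{pro:fluct}.

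\textbf{Step 1: linearization.}
Since $\|g(x;\theta)\|\le\sqrt d\,\|\theta\|$ and $\eta\le\delta$, for all $k,l\le T$ and all $x$ on the sphere,
\begin{equation}\label{eq:block}
\|\theta_k\|\le2,\qquad\|\theta_k-\theta_l\|\le2\eta\sqrt d\,T,\qquad S(\theta_k)\le2S(\theta_0),\qquad|F_k(x)-F_l(x)|\le R-2.
\end{equation}
In particular, $F_k\in\cF_{1/(\eta\sqrt d)}$, and Lemma \ref{lem:sample}(ii) applies to each $s_k$.

The angle between $w$ and $w'$ is at most $\pi\|w'-w\|/\|w\|$. Thus
\[
\EE_\rho(\sigma'(w'^Tx)-\sigma'(w^Tx))^2\le\min(1,\|w'-w\|/\|w\|),
\]
where the right side is $1$ if $w=0$. The integrand equals $\frac1d\sum_l(h_{w',e_l}-h_{w,e_l})^2$, so Lemma \ref{lem:sample}(i) transfers this bound to $\hE$. Use also $a_j^2\le\|w_j\|^2+(a_j^2-\|w_j\|^2)_+$. For $\|\theta-\theta_0\|\le2\eta\sqrt d\,T$ we obtain
\begin{equation}\label{eq:gclose}
\hE\|g(\cdot;\theta)-g\|^2\le2d\big(\|\theta-\theta_0\|^2+\|\theta-\theta_0\|+Q(\theta_0)\big)+O^*(\delta^{1/2})=O^*(\delta^{1/2}).
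\end{equation}
Summing over the steps shows that $\EE\|(\theta_t-\theta_0)/\eta-z_t\|$ is negligible. Integrating the gradient along the segment from $\theta_0$ to $\theta_t$ then shows that $\EE\hE|F_t-F_0-g^Tz_t|$ is negligible.

\textbf{Step 2: applying Proposition \ref{pro:fluct}.}
For $h\in\cH$, expand $\hE(h-\sum_\alpha\phi_\alpha\hE[\phi_\alpha h])^2$ and apply Lemma \ref{lem:sample}(i) to each average. The result differs negligibly from its population value, which is at most $\eps^2$ by Lemma \ref{lem:poly}. Summing over the coordinates of $g$ proves \eqref{eq:head}.

Next, if $|u-v|\le R-2$, then
\[
|u-v|\le\min(|u|,R)+\min(|v|,R)-2\chi(u,v).
\]
When $|u|,|v|\le R$ this follows by checking signs, and otherwise the right side is at least $R-2$. By Step 1, \eqref{eq:tri} therefore holds with
\[
L_k=\EE\hE\min(|F_k|,R)+\eps,\qquad\chi_{kl}=\EE\hE\chi(F_k,F_l).
\]
If $\bar L>1$ there is nothing to prove, since $\tau\le1$. By Proposition \ref{pro:fluct}, it remains to show that $\bar\chi\ge c_*-\eps$ when $d\|a\|^2\ge\nu/8$. We assume this inequality on $a$ from now on.

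\textbf{Step 3: a subspace where the restoring force is weak.}
Let $b_t=W_t^Ta_t/\eta$, so that $F_t(x)-F_t(-x)=b_t^Tx$. Let $\Gamma$ be the derivative of the bilinear map $\theta\mapsto W^Ta$ at $\theta_0$. By Step 1, $\EE\|b_t-b_0-\Gamma z_t\|$ is negligible. The increments of $\Gamma z_t$ are $-s_t(i_t)v(x_{i_t})$, where
\[
v(x)=\Gamma g(x)=\sum_j\big[a_j^2\sigma'(w_j^Tx)\,x+\sigma(w_j^Tx)\,w_j\big].
\]
For a unit vector $q$ we have $q^Tv\in\mathrm{conv}(\cH)$, because $\|\theta_0\|\le1$. The odd part of $v$ is $Ax/2$, where $A=\|a\|^2I_d+W^TW$. Odd and even functions are orthogonal, so
\begin{equation}\label{eq:odd}
\EE_\rho(q^Tv)^2\ge\frac{\|Aq\|^2}4\ge\frac{\nu^2}{256d^2}.
\end{equation}

Consider the operator $q\mapsto q^Tv$ from $\RR^d$ to $L^2(\rho)$. It is a sum of $d$ rank-one operators of norm at most $\|a\|^2$ and, for each $j$, one of norm at most $\|w_j\|^2$. Its nuclear norm is thus at most $1$. So there is an orthogonal projector $\Pi$ of rank at least $d/2$ such that $\EE_\rho(q^Tv)^2\le4/d^2$ for all unit $q$ in its range. For these $q$, \eqref{eq:odd} gives $\|Wq\|^2\le\|Aq\|\le4/d$. It follows that
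\[
\|\Pi v(x)\|\le\big(1+2\|\sigma(Wx)\|\big)/\sqrt d.
\]
Let $X_t=\Pi(b_0+\Gamma z_t)$ and $\zeta_t=X_{t+1}-X_t$, and write $\EE_t$ for the expectation given $i_0,\dots,i_{t-1}$. By Lemma \ref{lem:sample}(i) and (ii), with $c_1=\nu^3/1000$ and an absolute constant $C_1$,
\begin{equation}\label{eq:zeta}
\|\EE_t\zeta_t\|\le\frac3d,\qquad\EE_t\|\zeta_t\|^2\ge\frac{c_1}d,\qquad\EE_t\|\zeta_t\|^4\le\frac{C_1^2}{d^2}.
\end{equation}
The first bound uses Cauchy--Schwarz and $|s_t|\le1$. The second sums \eqref{eq:odd} over an orthonormal basis of the range of $\Pi$. The third uses $\hE\|\sigma(Wx)\|^4\le4$.

\textbf{Step 4: the odd part is often large.}
Take $C_1\ge1$, and set $c_2=c_1/12$, $\lambda=40C_1^2/c_1$ and $U(X)=\lambda(1-e^{-\|X\|^2/\lambda})$. The gradient of $U$ is bounded by $\sqrt\lambda$, and its Hessian by $2$ in operator norm. By \eqref{eq:zeta}, in every state
\[
\EE_tU(X_{t+1})-U(X_t)\ge-(3\sqrt\lambda+C_1)/d.
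\]
Suppose that $\|X_t\|\le c_2$, and let $\Delta=\|X_{t+1}\|^2-\|X_t\|^2\ge-1$. Then $\EE_t\Delta\ge c_1/(2d)$ and $\EE_t\Delta^2\le10C_1^2/d$. Since $1-e^{-u}\ge u-u^2$ for $u\ge-1$,
\[
\EE_tU(X_{t+1})-U(X_t)\ge e^{-\|X_t\|^2/\lambda}\,\EE_t[\Delta-\Delta^2/\lambda]\ge\frac{c_1}{12d}.
\]
Sum these inequalities over $t<T$, and use $0\le U\le\lambda$ and $\lambda d/T\le\lambda\eps\le c_1/24$. This gives
\[
\frac1T\sum_{t<T}\mathbb P\{\|X_t\|>c_2\}\ge c_3:=\frac{c_1/24}{c_1/12+3\sqrt\lambda+C_1}.
\]
By Markov's inequality for the negligible error, $\|b_t\|\ge c_2/2$ with time-averaged probability at least $c_3/2$.

\textbf{Step 5: pigeonhole.}
Call a time $k$ \emph{good for $x$} if $|b_k^Tx|\ge c_2/4$. Let $p_t(x)$ be the fraction of $I_t$ that is good for $x$. By the Paley--Zygmund inequality, $|b^Tx|\ge\|b\|/2$ with $\rho$-probability at least $3/16$. Hence
\[
\langle\EE_\rho p_t\rangle\ge\frac{3c_3}{32}-\frac{2H}T\ge\frac{c_3}{20}.
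\]
At a good time, one of $F_k(x)$, $-F_k(x)$, $F_k(-x)$, $-F_k(-x)$ is at least $c_2/8$. Sort the good times into four classes accordingly. At least a fraction $p_t(x)^2/4$ of the pairs $(k,l)\in I_t^2$ lie in a common class, and each such pair satisfies
\[
\chi(F_k(x),F_l(x))+\chi(F_k(-x),F_l(-x))\ge c_2/8.
\]
Average over $x$, and use the symmetry of $\rho$, Cauchy--Schwarz and Lemma \ref{lem:sample}(iii):
\[
\bar\chi\ge\frac{c_2}{64}\langle\EE_\rho p_t^2\rangle-\eps\ge c_*-\eps,\qquad c_*:=\frac{c_2}{64}\Big(\frac{c_3}{20}\Big)^2.
\]
This completes the proof.\qed

\section{Missing Proofs in Section \ref{sec:relu}}\label{app:relu}
\subsection{The drift over one block}
With $K=200/(\nu\delta)$, define
\[
\Psi_1=\|W\|^2+(1-c_*)\|a\|^2+KQ,\qquad\Psi_2=d(\|a\|^2+KQ).
\]

\begin{lemma}\label{lem:drift}
Suppose that $S(\theta_0)\le\Smax$, and evaluate $\Psi_1,\Psi_2$ at $\theta_0$. There are random variables $\Delta_i$ with $\Psi_i(\theta_T)\le\Psi_i+\Delta_i$ and $|\Delta_i|=O^*(\eta^2)(\Psi_1+1/\eta)$, such that
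\[
\EE\Delta_1\le\eta^2T\Big(\frac C\eta-c\Psi_1\Big),\qquad\EE\Delta_2\le\eta^2dT\Big(\frac C\eta+\Psi_1-c\Psi_2\Big).
\]
\end{lemma}
\begin{proof}
Write $S,Q,a,W$ for the values at $\theta_0$. The bounds \eqref{eq:block} did not use the assumption on $Q$, so $S(\theta_t)\le2S$ throughout the block. By \eqref{eq:sign} and \eqref{eq:norm}, the change of $\|a\|^2$ is at most
\[
\Delta_a=\sum_{t<T}\Big[8\eta-2\eta\min\big(|f(x_{i_t};\theta_t)|,\eta SR\big)+\eta^2s_t(i_t)^2\|\nabla_af(x_{i_t};\theta_t)\|^2\Big].
\]
Define $\Delta_W$ in the same way with $\nabla_W$. Both are $O^*(\eta^2)(S+1/\eta)$ in size, and $S\le2d\Psi_1$. By \eqref{eq:balance}, the change of $Q$ is at most
\[
\Delta_Q=\sum_j(a_j^2-\|w_j\|^2)_+\Big[\prod_{t<T}\big(1-\eta^2d\,s_t(i_t)^2\sigma'(w_{j,t}^Tx_{i_t})^2\big)-1\Big].
\]
Here $|\Delta_Q|\le\eta^2dTQ$, and \eqref{eq:moments} gives
\begin{equation}\label{eq:Q}
\EE\Delta_Q\le\big[(1-\nu\eta^2d/5)^T-1\big]Q\le-\nu\eta^2dTQ/10.
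\end{equation}
Set $\Delta_1=\Delta_W+(1-c_*)\Delta_a+K\Delta_Q$ and $\Delta_2=d(\Delta_a+K\Delta_Q)$. These have the stated size. Dropping the cooling term gives
\begin{equation}\label{eq:crude}
\max(\EE\Delta_a,\EE\Delta_W)\le\eta^2T(2S+8/\eta).
\end{equation}

\textbf{Case 1: $\eta S<1/\eps$.} The right side of \eqref{eq:crude} is at most $\eta^2T(C/\eta-S)$. Together with \eqref{eq:Q}, this proves both claims.

\textbf{Case 2: $\eta S\ge1/\eps$ and $Q>\delta S$.} The right side of \eqref{eq:crude} is at most $3\eta^2TS$. By the choice of $K$, we have $K\EE\Delta_Q\le-\eta^2T(10S+\nu dKQ/20)$. Both claims follow.

\textbf{Case 3: $\eta S\ge1/\eps$ and $Q\le\delta S$.} Split the quantity $\tau$ of Proposition \ref{pro:gain} as $\tau_a+\tau_W$, according to the two blocks of the gradient. Let $\alpha=d\|a\|^2/S$ and $\iota=\mathbf 1\{\alpha\ge\nu/8\}$. By \eqref{eq:moments},
\[
\frac\nu5\alpha\le\tau_W\le\alpha,\qquad\frac\nu3(1-\alpha)\le\tau_a\le1-\alpha.
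\]
By \eqref{eq:gclose}, we may evaluate the gradients in $\Delta_a$ and $\Delta_W$ at $\theta_0$, at a cost of at most $\eps\eta^2TS$ in expectation. Proposition \ref{pro:gain} then yields
\[
\frac{\EE\Delta_a}{\eta^2TS}\le\frac{\tau_a-\tau_W}2-2c_*\iota+20\eps,\qquad
\frac{\EE\Delta_W}{\eta^2TS}\le\frac{\tau_W-\tau_a}2-2c_*\iota+20\eps.
\]
If $\iota=0$, then $\tau_W-\tau_a\le\nu/8-7\nu/24=-\nu/6$. If $\iota=1$, we use $\tau_W-\tau_a\le1$. In either case,
\[
\frac{\EE[\Delta_W+(1-c_*)\Delta_a]}{\eta^2TS}\le\frac{c_*}2(\tau_W-\tau_a)-2c_*\iota+40\eps\le-\frac{\nu c_*}{25}.
\]
We also get $\EE\Delta_a\le\eta^2T(\|W\|^2-\nu d\|a\|^2/20)$. Combining these two bounds with \eqref{eq:Q} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We turn the drift into a moment bound, in the manner of \citet{hajek}. It suffices to treat $p=1/\eta$. For a small constant $\kappa\in(0,1)$ and a large constant $C_2$, let
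\[
Y=\Psi_1^p+(\kappa\Psi_2)^p,\qquad M=\max(\Psi_1,\kappa\Psi_2,C_2/\eta).
\]
Consider one block, and let $(Z,\Delta)$ be either $(\Psi_1,\Delta_1)$ or $(\kappa\Psi_2,\kappa\Delta_2)$.

If $Z\ge M/2$, then Lemma \ref{lem:drift} and the choice of $\kappa$ and $C_2$ give $\EE\Delta\le-c\eta^2TZ$ and $|\Delta|=O^*(\eta^2)Z$. Hence
\[
\EE(Z+\Delta)^p\le Z^p\,\EE e^{p\Delta/Z}\le Z^p\big(1-c\eta T+O^*(\eta^2)\big)\le(1-\gamma)Z^p,\qquad\gamma=c\eta T/2.
\]
If $Z<M/2$, then $Z+\Delta\le2M/3$. Now $M^p\le Y+(C_2/\eta)^p$, and $2(2/3)^p\le\gamma/2$ because $\eta$ is small. Therefore, whenever $S(\theta_0)\le\Smax$,
\begin{equation}\label{eq:rec}
\EE Y(\theta_T)\le(1-\gamma/2)Y(\theta_0)+(\gamma/2)(C_2/\eta)^p.
\end{equation}
For the absolute loss this holds in every state. By the Markov property,
\[
\EE Y(\theta_{kT})\le e^{-\gamma k/2}Y(\theta_0)+(C_2/\eta)^p.
\]
We have $S\le\Psi_1+\Psi_2\le(2/\kappa)Y^{1/p}$ and $Y^{1/p}\le d^CS$. Taking $p$-th roots proves the theorem at times $kT$, since $\gamma k/(2p)=c\eta^2kT/4$. Within a block, $S$ at most doubles, which covers the remaining times.\qed

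\subsection{Proof of Theorem \ref{thm:gen}}
For $t\ge t_0$, Theorem \ref{thm:main} gives $\EE[S(\theta_t)^{1/\eta}]\le(2C/\eta)^{1/\eta}$. By Markov's inequality, $S(\theta_t)>2e^3C/\eta$ with probability at most $e^{-3/\eta}$. A union bound over $t$ proves the first two bounds in \eqref{eq:gen}.

All these iterates lie in $\cF_P$ with $P=e^3C/(\eta\sqrt d)$. The loss is $1$-Lipschitz, so the functions $\ell(f-y)$ with $f\in\cF_P$ are bounded by $O(1/\eta)$ and have complexity $O(1/(\eta\sqrt n))$. Uniform convergence over this class gives the third bound. It fails with probability at most $1/(4n)$, and Lemma \ref{lem:sample} fails with probability at most $3/(4n)$.\qed

\subsection{Proof of Theorem \ref{thm:huber}}
Let $E_k$ be the event that $S(\theta_{lT})\le\Smax$ for all $l<k$. The event $E_{k+1}$ is contained in $E_k$ and is determined at time $kT$. So \eqref{eq:rec} gives the same recursion for $\EE[Y(\theta_{kT})\mathbf 1_{E_k}]$. As before,
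\[
\EE\big[S(\theta_{kT})^{1/\eta}\mathbf 1_{E_k}\big]\le B_k^{1/\eta},\qquad B_k=\frac C\eta+d^Ce^{-c\eta^2kT}S(\theta_0).
\]
If the constant in the hypothesis on $\theta_0$ is large enough, then $e^3B_k\le\Smax$ for all $k$, and $n$ is large enough for Lemma \ref{lem:sample}. Hence $E_k$ holds at the first $k$ with $S(\theta_{kT})>e^3B_k$. By Markov's inequality, a given $k$ is this first index with probability at most $e^{-3/\eta}$. A union bound over $k\le e^{1/\eta}$, together with $S(\theta_t)\le2S(\theta_{kT})$ within each block, proves the bound on $S(\theta_t)$. Finally, \eqref{eq:gen} follows as in the proof of Theorem \ref{thm:gen}.\qed

\end{document}
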